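# The Robust Line Connectivity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the line connectivity problem with failures. The selected lines must connect the terminals in every scenario of an explicitly given list, where a scenario removes at most $f$ lines or stations. We give a polynomial time $O(f^4+f\log m)$-approximation algorithm for lines of any length, where $m$ is the number of scenarios times the number of terminals. For fixed $f$, this is optimal up to a constant factor unless P = NP. For $m$ origin-destination demands with individual scenarios, we obtain the ratio $O((f^4+f\log m)\log m)$, and the ratio $O(k+\log m)$ if each scenario destroys at most $k$ line-station incidences. In particular, undirected bulk-robust network design with at most $f$ failing edges per scenario can be approximated within $O(f\log n)$ in graphs of size $n$. The best previous ratio known to us is $O(f^4\log^7 n)$.

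## 1 Introduction

The *robust line connectivity problem* (RLCP) has the following data: an undirected graph $G=(V,E)$ whose nodes are called *stations*, *terminals* $T\subseteq V$, a set $L$ of *lines* (simple paths in $G$) with nonnegative rational costs, and an explicit list $\mathcal F$ of *scenarios* $F\subseteq L\cup V$. In scenario $F$, the lines in $F$ are cancelled, and nobody can board, alight, or transfer at the stations in $F$. We seek a cheapest set of lines that connects $T\setminus F$ in every scenario $F\in\mathcal F$. We put $m=|\mathcal F|\,|T|$.

In the *origin-destination version* (RLCP$_{od}$), we are instead given $m$ *demands* $(s_i,t_i,F_i)$ and must connect $s_i$ to $t_i$ in scenario $F_i$. Here $T$ is the set of all $s_i$ and $t_i$. In both versions we assume feasibility and $m\ge2$. We write $f\ge1$ for an upper bound on the size of a scenario. We write $k$ for the maximum, over all scenarios $F$, of the number of pairs $(v,\ell)$ with $v\in\ell$ and $\{v,\ell\}\cap F\neq\emptyset$.

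For $\mathcal F=\{\emptyset\}$, RLCP is the line connectivity problem of Borndörfer, Neumann, and Pfetsch [3], who isolated it as the combinatorial core of line planning. That problem is a node-weighted Steiner tree problem, so the algorithm of Klein and Ravi [9] approximates it within $O(\log|T|)$. A line plan should, however, also survive disruptions; see [12] for a survey. We show that protection against any list of disruptions of bounded size can be had with a ratio that is still logarithmic.

RLCP$_{od}$ contains the undirected *bulk-robust network design problem* of Adjiashvili, Stiller, and Zenklusen [2], in which all lines are single edges and only edges fail. The uncrossing methods for uniform connectivity requirements, see e.g. [11], do not apply directly to arbitrary scenario lists. A logarithmic ratio for the spanning case, and a constant ratio for two terminals and $f=2$, are given in [2]. Adjiashvili [1] treats planar graphs. For general graphs and demands, Chekuri and Jain [4] obtain a randomized $O(f^4\log^7n)$-approximation by means of oblivious routing. We know of no earlier polylogarithmic guarantee for arbitrary terminals and scenario lists in which nodes or long lines fail.

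Our algorithms are deterministic and run in polynomial time, also if $f$ and $k$ are not fixed. Their ratios are as follows.

| Problem | Ratio | Reference |
|---|---|---|
| RLCP | $O(f^4+f\log m)$ | Theorem 4.3 |
| RLCP$_{od}$ | $O((f^4+f\log m)\log\lvert T\rvert)$ | Theorem 5.1 |
| RLCP and RLCP$_{od}$ | $O(k+\log m)$ | Theorem 5.4 |
| Bulk-robust design, edge failures | $O(f+\log m)$, hence $O(f\log n)$ | Corollary 5.5 |

The first and third ratio are optimal up to a constant factor for fixed $f$ and fixed $k$, respectively, unless P = NP. We do not claim this for the other two. All ratios refer to the integer optimum, not to an LP bound.

Like [1, 2], we augment a partial solution by covering its deficient cuts. Like [9], we buy spiders greedily. The main difficulty is that one cancelled line can break a partial solution into arbitrarily many useless pieces. We avoid this by growing the solution in ears, allowing at most $f+1$ ears between any two nodes. Every scenario then leaves only $O(f^3)$ pieces without a terminal, however long the lines are.

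Section 2 contains lower bounds. Section 3 develops a procedure for covering cuts, which is applied to RLCP in Section 4 and to RLCP$_{od}$ in Section 5.

## 2 Complexity of RLCP

Neither the logarithm nor the dependence on $f$ can be removed from our ratio for RLCP.

**Proposition 2.1.** *Let $0<\varepsilon<1$, and let $n$ denote the input size.*

1. *Unless P = NP, RLCP cannot be approximated in polynomial time within $(1-\varepsilon)\ln m$, even for $\mathcal F=\{\emptyset\}$.*
2. *Unless NP has quasi-polynomial time algorithms, RLCP with unbounded $f$ cannot be approximated in polynomial time within $2^{\log^{1-\varepsilon}n}$. This holds even if each scenario consists of the lines that use one edge of $G$.*

*Proof.* 1. The reduction from set covering in [3, Proposition 2.1] preserves costs and has one terminal more than there are elements. Now apply the $(1-\varepsilon)$ times logarithmic lower bound of Dinur and Steurer [7].

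2. We reduce from Min-Rep, for which Kortsarz [10] proved this hardness. Its input is a bipartite graph whose sides are partitioned into groups $A_1,\dots,A_p$ and $B_1,\dots,B_q$. A pair $(i,j)$ is *required* if some edge joins $A_i$ and $B_j$. One seeks a smallest node set that induces such an edge for each required pair. We may assume that $p\ge2$ and that no node is isolated.

Create terminals $s,t_1,\dots,t_q$, a station $y_{ab}$ for each edge $ab$, and disjoint edges $e_1,\dots,e_p$ on further stations. The lines are as follows.

- For $a\in A_i$, a line of cost 1 visits $s$, all $y_{ab}$, and all $e_{i'}$ with $i'\ne i$.
- For $b\in B_j$, a line of cost 1 visits $t_j$ and all $y_{ab}$.
- For each $i$, a free line visits $s$, all $t_j$ such that $(i,j)$ is not required, and all $e_{i'}$ with $i'\neq i$.

Consecutive items of a line are joined through a new private station. Scenario $i$ cancels the lines that use $e_i$. The survivors are the lines of $A_i$, the lines of all $B_j$, and the $i$-th free line.

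If $(i,j)$ is not required, this free line connects $s$ and $t_j$. Otherwise, only the lines of $B_j$ serve $t_j$, and they meet other survivors only at stations $y_{ab}$ with $a\in A_i$. Thus $t_j$ is connected to $s$ exactly if we select adjacent $a\in A_i$ and $b\in B_j$. The solutions of the two instances therefore correspond, with equal costs. $\square$

If each edge carries at most $\mu$ lines, then failures of up to $g$ edges give $f\le g\mu$, and our algorithms apply with this value.

## 3 A Covering Procedure for Cuts

Let $\Gamma$ be the graph on $V\cup L$ in which each line is adjacent to its stations. Lines keep their costs and stations are free. From now on, $\Gamma$ can be any undirected graph with node costs $c\ge0$ that vanish on $T$. Scenarios are node sets, and $k$ bounds the number of edges incident with a scenario.

The *$F$-components* of a node set $U$ are the components of $\Gamma[U\setminus F]$. We say that $U$ *connects two nodes under $F$* if they lie in the same $F$-component. A solution is a node set that contains $T$ and makes all required connections. We fix an optimal solution $O^*$ and denote its cost by OPT.

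A *cut of $U$* is a pair $(S,S')$ of disjoint subsets of $U$. Its *defect* is $|U\setminus(S\cup S')|$. A node set $Y$ *bridges* the cut if there is a path from $S$ to $S'$ whose interior is nonempty and lies in $Y\setminus U$.

**Lemma 3.1.** *Let $S$ be an $F$-component of $U$. If a set $O$ connects a node of $S$ and a node of $U\setminus S$ under $F$, then $O$ bridges $(S,\,U\setminus(S\cup F))$.*

*Proof.* Follow a connecting path from $S$ to its first node $b$ in $U\setminus S$. Let $a$ be the last node of $U$ before $b$. Then $a\in S$ and $b\notin F$. The two nodes are not adjacent, since $b\notin S$. $\square$

**Proposition 3.2.** *Let $U$ and a nonempty list of cuts of $U$ be given. Suppose that the cuts can be bridged, have defect at most $d$, and have positive integer weights with sum $W$. In polynomial time, one can find a connected set $Y$, disjoint from $U$, that bridges cuts of total weight $w>0$ and satisfies*
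$$c(Y)\le(16d+12)\,\frac wW\,c(O)$$
*for every set $O$ that bridges all the cuts.*

We need some notation for the proof. For $v\notin U$ and $u\in U$, let $\operatorname{dist}(v,u)$ be the minimum cost of the interior of a $(v,u)$-path whose interior avoids $U$. A *spider* $(v,A)$ has a *center* $v\notin U$ and a set of *feet* $A\subseteq U$ at finite distance from $v$. Its *price* is
$$c_v+\sum_{u\in A}\operatorname{dist}(v,u).$$
It *crosses* $(S,S')$ if $A$ meets both $S$ and $S'$. The center and the interiors of cheapest paths to the feet form a connected set. This set costs at most the price and bridges every crossed cut.

For each $v$, order the nodes of $U$ at finite distance from $v$ by this distance. Let $Q_v$ consist of the first $d+1$ of them, or of all if there are fewer. A spider $(v,A)$ is *normal* if $A$ is an initial segment of $Q_v$, or if $|Q_v|=d+1$ and $A\supseteq Q_v$.

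**Lemma 3.3.** *For every node set $O$, there are normal spiders of total price at most $(8d+6)c(O)$ such that each cut of defect at most $d$ bridged by $O$ is crossed by one of them.*

*Proof.* A bridging path has its interior in one component $K$ of $\Gamma[O\setminus U]$. Let $A_K$ be the set of neighbors of $K$ in $U$. It suffices to cross, at price $(8d+6)c(K)$, all cuts of defect at most $d$ both of whose sides meet $A_K$.

Suppose first that $|A_K|\le d$. Choose $v\in K$ and let $J=\{u\in U:\operatorname{dist}(v,u)\le c(K)\}$, so that $A_K\subseteq J$. If $|J|\le d+1$, take the spider $(v,J)$. Otherwise, take $(v,Q_v\cup A_K)$. In both cases the spider is normal and has price at most $(2d+2)c(K)$.

Now let $|A_K|\ge d+1$. Take a rooted spanning tree of $K$ and attach each $u\in A_K$ as a leaf. Each such leaf sends a token $u$ to its parent. Process the nodes $v\in K$ from the bottom up, and let $A_v$ be the set of tokens received by $v$.

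- If $v$ is the root, record the spider $(v,A_v)$.
- Otherwise, if $|A_v|\ge2d+2$, record $(v,A_v)$ and send a uniformly random subset of $d+1$ tokens to the parent.
- In the remaining case, send all of $A_v$ to the parent.

Every node sends at most $2d+1$ tokens. A token passes a recorded spider with probability at most $1/2$. So, once sent, it becomes a foot of at most two further spiders in expectation. Bounding distances by tree paths, we charge each node of $K$ at most once as a center, and at most $2(2d+1)$ times in expectation as an interior node. For some outcome, the total price is therefore at most $(4d+3)c(K)$.

Suppose that $A_K$ meets both sides of a cut of defect at most $d$, but no recorded spider crosses it. Consider a non-root node that receives a token from one side. It also sends a token from that side. Indeed, if it records a spider, then it has no token from the other side, and at most $d$ of the $d+1$ tokens it sends lie in neither side. Consequently the root receives tokens from both sides, a contradiction.

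Finally, every recorded spider has at least $d+1$ feet. Adding $Q_v$ to the feet makes it normal and at most doubles its price. $\square$

*Proof of Proposition 3.2.* The *density* of a spider that crosses a listed cut is its price divided by the total weight of the listed cuts it crosses. By Lemma 3.3, some normal spider has density at most $(8d+6)c(O)/W$. It remains to approximate the minimum density of a normal spider within a factor of 2.

We enumerate the center $v$ and all initial segments of $Q_v$. This leaves the case $|Q_v|=d+1$ and $A\supseteq Q_v$. Let $w(A)$ be the crossed weight. The set $Q_v$ meets at least one side of every listed cut. A cut not crossed by $Q_v$ is therefore crossed by $A$ exactly if $A$ meets its other side. Hence $w$ is a weighted coverage function on the supersets of $Q_v$, and in particular monotone and submodular.

Start with $Q_v$. Repeatedly add a foot $u$ with positive gain $w(A\cup\{u\})-w(A)$ that minimizes the ratio of $\operatorname{dist}(v,u)$ to this gain. Return the best spider encountered.

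Let $A^*\supseteq Q_v$ have minimum density $\theta$, and let $p_0$ be the price of $(v,Q_v)$. Consider the first set $A$ in the sequence for which no foot has positive gain and ratio at most $\theta$. Its price is at most $p_0+\theta w(A)$. By submodularity,
$$p_0+\sum_{u\in A^*\setminus Q_v}\operatorname{dist}(v,u)=\theta w(A^*)\le\theta w(A)+\sum_{u\in A^*\setminus Q_v}\operatorname{dist}(v,u).$$
Thus $p_0\le\theta w(A)$. If some $u\in A^*$ has positive gain at $A$, this inequality is strict. Otherwise $w(A)\ge w(A^*)$. In both cases $w(A)>0$, and $(v,A)$ has density at most $2\theta$. $\square$

We add up the costs of greedy steps with the usual estimate. If $\Phi_0>\Phi_1>\dots>\Phi_j=0$ and $\Phi_{j-1}\ge1$, then
$$\sum_{i=1}^{j}\frac{\Phi_{i-1}-\Phi_i}{\Phi_{i-1}}\le1+\ln\Phi_0.\tag{1}$$

## 4 An Approximation Algorithm

An *ear system* with *root set* $R$ is a sequence of paths in $\Gamma$, the *ears*, with the following properties.

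1. Each ear has two distinct ends, each of which lies in $R$ or on an earlier ear.
2. Its interior is nonempty and avoids $R$ and all earlier ears.
3. No two nodes are the ends of more than $f+1$ common ears.

Let $U$ be the union of $R$ and all ears, and let $|F|\le f$. An $F$-component of $U$ is *rooted* if it meets $R$, and *rootless* otherwise. A *gap* is a nonempty maximal subpath of an ear that avoids $F$, provided that it contains neither end of the ear.

**Lemma 4.1.** *An ear system has at most $(f^3+f)/2$ gaps.*

*Proof.* An ear with $j$ interior nodes in $F$ has at most $j+1$ gaps, and at most $j$ unless both of its ends are in $F$. The interiors of the ears are disjoint. By Property 3, the total is at most $f+(f+1)\binom f2=(f^3+f)/2$. $\square$

Let $g_F$ be the number of gaps and $z_F$ the number of rootless $F$-components. We define the *reserve* of $F$ as
$$h_F=|F\setminus U|+z_F+\frac{f^3+f}{2}-g_F .$$
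By Lemma 4.1, this is a nonnegative integer. Before the first ear is added, it is at most
$$h:=\frac{f^3+3f}2 .$$
The next lemma shows that the reserve pays for every augmentation that fails to join rooted components.

**Lemma 4.2.** *Given an ear system and a node set $Y$, one can add ears with interiors in $Y$, in polynomial time, such that the following holds simultaneously for all $F$ with $|F|\le f$.*

1. *The reserve $h_F$ does not increase.*
2. *Let $S$ be a rooted $F$-component of the original set $U$ such that $Y$ bridges $(S,\,U\setminus(S\cup F))$. Then $h_F$ decreases, or $S$ is merged with another rooted $F$-component.*

*Proof.* Add ears with interiors in $Y$ as long as Properties 1–3 permit. Each ear is found by a path search and contributes a new node, so this takes polynomial time. Let $U'$ be the final union.

1. Consider the addition of one ear. Existing $F$-components can only grow or merge. A component that consists of new nodes only contains a gap of the new ear. Hence $z_F$ increases by no more than $g_F$ does, and $h_F$ does not increase. Moreover, $h_F$ decreases if the interior of the ear meets $F$, or if the ear merges an existing rootless component with a rooted one.

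2. If $U'\setminus U$ meets $F$, then $h_F$ decreases. Assume that it does not. Take a bridging path from $a\in S$ to $b\in U\setminus(S\cup F)$. All of its nodes that belong to $U'$ are outside $F$.

Let $x,y$ be consecutive nodes of $U'$ on this path. If they are not adjacent, the subpath between them has a nonempty interior in $Y\setminus U'$. It was not added, so there are already $f+1$ ears with ends $x$ and $y$. One of them avoids $F$. In either case, $U'$ connects $x$ and $y$ under $F$.

It follows that $U'$ connects $a$ and $b$ under $F$. If the original component of $b$ is rooted, we are done. Otherwise, some ear has merged a rootless component containing $b$ with a rooted one, and $h_F$ has decreased. $\square$

**Theorem 4.3.** *RLCP with an explicit list of scenarios of size at most $f$ can be approximated in polynomial time within*
$$4(16f+12)(1+\ln m+h\ln2)=O(f^4+f\log m).$$

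*Proof.* Maintain an ear system with root set $T$, initially without ears. Let $p_F$ be the number of rooted $F$-components. Call $F\in\mathcal F$ *open* if $p_F\ge2$, and put
$$\Phi=\sum_{F\text{ open}}(p_F-1)\,2^{h_F}.$$
Initially, $\Phi\le m2^h$. While $\Phi>0$, perform the following steps.

1. For each open $F$ and each rooted $F$-component $S$, list the cut $(S,\,U\setminus(S\cup F))$ with weight $2^{h_F}$.
2. Compute a set $Y$ by Proposition 3.2 with $d=f$.
3. Extend the ear system by Lemma 4.2.

The listed cuts have total weight at least $\Phi$, and $O^*$ bridges all of them by Lemma 3.1. If $w$ is the weight bridged by $Y$, then
$$c(Y)\le(16f+12)\,\frac w\Phi\,\mathrm{OPT}.$$

We claim that $\Phi$ decreases by at least $w/4$. No term of $\Phi$ increases. Suppose that $Y$ bridges $j\ge1$ cuts of scenario $F$. If $h_F$ decreases, the term of $F$ loses at least half its value, which is
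$$\tfrac12(p_F-1)2^{h_F}\ge\tfrac14p_F2^{h_F}\ge\tfrac14j\,2^{h_F}.$$
Otherwise, each of the $j$ components is merged with another rooted component. Then $p_F$ decreases by at least $j/2$, and the term loses at least $\frac12j\,2^{h_F}$. This proves the claim.

The cost bound now follows from (1). When $\Phi=0$, the set $U$ is a solution. Every iteration decreases $\Phi$ and so adds a node to $U$. The weights have $O(f^3)$ bits. Hence the running time is polynomial. $\square$

## 5 Origin-Destination Demands

In RLCP$_{od}$, a demand may have to pass many terminals that are irrelevant to it. We deal with this by repeatedly halving the root set. A demand is *satisfied* by $X$ if $X$ connects $s_i$ and $t_i$ under $F_i$.

**Theorem 5.1.** *RLCP$_{od}$ with $m$ explicitly given demands and scenarios of size at most $f$ can be approximated in polynomial time within $O((f^4+f\log m)\log|T|)$.*

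*Proof.* We maintain a purchased set $X$ and a root set $R\subseteq T$, both initially equal to $T$. Each unsatisfied demand $i$ has two *representatives* $s_i',t_i'\in R$, which $X$ connects under $F_i$ to $s_i$ and $t_i$, respectively. Let $b=\lfloor3\ln(2m)\rfloor+1$.

A phase starts by setting the costs on $X$ to zero and opening a new ear system with root set $R$. The set $O^*\cup X$ now costs at most OPT and connects $s_i'$ and $t_i'$ under $F_i$.

A representative of demand $i$ is *active* if its $F_i$-component $S$ in $U$ has fewer than $b$ roots and does not contain the other representative of $i$. For each active representative, list the cut $(S,\,U\setminus(S\cup F_i))$ with weight
$$2^{\,h_{F_i}+b-|S\cap R|}.$$
Let $\Phi$ be the sum of these weights. Apply Proposition 3.2 and Lemma 4.2 until $\Phi=0$.

By Lemma 3.1, $O^*\cup X$ bridges all listed cuts. By Lemma 4.2, no weight increases, and the weight of a bridged cut is at least halved or disappears. Inactive representatives stay inactive. Since initially $\Phi\le2m2^{h+b}$, estimate (1) bounds the cost of the phase by
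$$2(16f+12)\bigl(1+\ln(2m)+(h+b)\ln2\bigr)\mathrm{OPT}=O(f^4+f\log m)\,\mathrm{OPT}.$$

Add $U$ to $X$. For each demand that remains unsatisfied, the components of both representatives contain at least $b$ roots. This gives at most $2m$ subsets of $R$, each of size at least $b$. Choose greedily up to $\lfloor|R|/2\rfloor\ge|R|/3$ roots, each lying in as many subsets not yet hit as possible. Each choice hits at least a fraction $b/|R|$ of these subsets. As $2m\,e^{-b/3}<1$, all subsets are hit.

The chosen roots form the next root set. Each representative is replaced by a chosen root in its component. An unsatisfied demand needs two distinct roots, so there are at most $\log_2|T|$ phases. $\square$

In terms of the parameter $k$, the factor $\log|T|$ can be avoided. Ear systems are then unnecessary, because a simpler reserve is available. For a nonempty connected node set $B$, let $r_F(B)$ be the number of $F$-components of $B$ plus twice the number of edges that are incident with $F$ and have an end outside $B$.

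**Lemma 5.2.** *Let $F$ be incident with at most $k$ edges, and let $B\subseteq B'$ be nonempty connected sets. Then $r_F(B')\le r_F(B)\le2k+1$. The first inequality is strict if $B'$ bridges $(S,B\setminus S)$ for some $F$-component $S$ of $B$.*

*Proof.* If $B$ avoids $F$, it has one $F$-component. Otherwise, each $F$-component has its own edge to $F$ inside $B$. This gives the upper bound.

Let $\Delta$ count the edges incident with $F$ that lie inside $B'$ but not inside $B$. Each $F$-component of $B'$ that avoids $B$ has its own edge of this kind. Hence $r_F(B')\le r_F(B)+\Delta-2\Delta$.

If a bridging path meets $F$, then $\Delta\ge1$. If it avoids $F$, it merges two $F$-components of $B$, which improves the last estimate by one. $\square$

We also need a procedure for merging components. Given nonnegative node prizes $\pi$, the *surplus* of a node set $Y$ is
$$\sigma(Y)=\pi(Y)-\max_{v\in Y}\pi_v .$$
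It does not decrease when nodes are added.

We use the prize-collecting Steiner tree algorithm of Goemans and Williamson [8] in the following form, see also [5]. Given edge costs $\hat c\ge0$, prizes $\pi'\ge0$, and a node $x$, it finds in polynomial time a tree $D$ containing $x$ such that
$$\hat c(D)-2\pi'(D)\le2\bigl(\hat c(D^*)-\pi'(D^*)\bigr)\tag{2}$$
for every tree $D^*$ containing $x$.

**Lemma 5.3.** *In a graph with nonnegative rational node costs and prizes, the minimum of $c(Y)/\sigma(Y)$ over connected sets with positive surplus can be approximated within a factor of 36 in polynomial time.*

*Proof.* Let $\theta$ be the minimum. The case $\theta=0$ is solved by inspecting the components formed by the free nodes, so let $\theta>0$. Move each positive prize to a new pendant node of cost zero. This does not change $\theta$.

Take a spanning tree of an optimal set $Y^*$. Let $x_0,\dots,x_j$ be its leaves with positive prize, in order of nonincreasing prize. Put $P_0=\{x_0\}$. For $i\ge1$, follow the tree from $x_i$ towards $x_0$ up to the first node $a_i$ in $P_0\cup\dots\cup P_{i-1}$. Let $P_i$ be this path without $a_i$. Call $i\ge1$ *primary* if it is the smallest index with this attachment node $a_i$, and *secondary* otherwise. We form two families.

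- *Trees.* Take all paths $P_i$ and join each primary one to $a_i$. This gives a forest of maximum degree at most 3 and cost at most $c(Y^*)$. In each of its trees, the path of smallest index carries a largest prize, and exactly the other paths are primary. The surpluses therefore add up to the sum of the primary prizes.
- *Stars.* For each attachment node $v$, take the center $v$ and the feet $\{x_i:a_i=v\}$. The price of a star is $c_v$ plus the costs of the interiors of cheapest paths from $v$ to its feet. The prices add up to at most $2c(Y^*)$. The surpluses of the sets of feet add up to the sum of the secondary prizes.

The primary and secondary prizes together equal $\sigma(Y^*)$. So some star, or some tree of maximum degree at most 3, has ratio at most $3\theta$.

A best star can be computed exactly. Enumerate its center and a foot $x$ of largest prize. Order the other nodes with prize in $(0,\pi_x]$ by distance divided by prize, and try all initial segments.

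For the trees, give each edge $uv$ the cost $\hat c_{uv}=c_u+c_v$. Enumerate a node $x$ of largest prize in the tree. Obtain $\bar\pi$ from $\pi$ by deleting the prize of $x$ and all prizes larger than $\pi_x$. If one of the trees $D^*$ above has ratio at most $3\theta$, then $\hat c(D^*)\le9\theta\,\bar\pi(D^*)$ for the right $x$.

Apply (2) with $\pi'=\lambda\bar\pi$, where $\lambda$ is the power of two in $(9\theta,18\theta]$. There are only polynomially many candidates for $\lambda$. The right-hand side of (2) is negative. Hence $D$ has an edge, and
$$c(D)\le\hat c(D)<2\lambda\,\bar\pi(D)\le36\,\theta\,\sigma(D).\qquad\square$$

**Theorem 5.4.** *RLCP and RLCP$_{od}$ with explicitly given scenarios, each of which destroys at most $k$ incidences, can be approximated in polynomial time within $O(k+\log m)$.*

*Proof.* An instance of RLCP can be written with at most $m$ demands, so we consider RLCP$_{od}$. First buy a set $X$ that connects all pairs $s_i,t_i$ in the absence of failures. The node-weighted Steiner forest algorithm of Klein and Ravi [9] does this at cost $O(\log m)\,\mathrm{OPT}$. Purchased nodes are free from now on.

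Call the components of $\Gamma[X]$ *clusters*. Each demand has both ends in one cluster. For a cluster $B$, let $W_B$ be the sum of $2^{r_{F_i}(B)}$ over its unsatisfied demands. Put
$$\pi_B=\sqrt{W_B},\qquad\Phi=\sum_B\pi_B .$$
Initially $\Phi\le m2^{k+1}$, and a positive value of $\Phi$ is at least 1. By Lemma 5.2 and the subadditivity of the square root, growing or merging clusters never increases $\Phi$. While $\Phi>0$, compute the following candidates, each with a guaranteed decrease of $\Phi$.

(a) For each cluster $B$ with $W_B>0$, apply Proposition 3.2 with $U=B$ and $d=0$. Each unsatisfied demand $i$ of $B$ contributes the cut $(S_i,B\setminus S_i)$ with weight $2^{r_{F_i}(B)}$, where $S_i$ is the $F_i$-component of $s_i$. Suppose that the resulting set bridges weight $w$. By Lemma 5.2, buying it decreases $\Phi$ by at least
$$\sqrt{W_B}-\sqrt{W_B-w/2}\ge\frac{w}{4\pi_B}.$$

(b) Contract each cluster $B$ to a free node with prize $\pi_B$. If some connected set has positive surplus, compute a set $Y$ by Lemma 5.3. Buying it decreases $\Phi$ by at least $\sigma(Y)/2$. To see this, start from the largest prize and repeatedly apply $\sqrt{\alpha^2+\beta^2}\le\alpha+\beta/2$, which holds for $0\le\beta\le\alpha$.

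We buy a candidate with the smallest ratio of cost to guaranteed decrease.

To bound this ratio, consider the components $Z$ of $\Gamma[X\cup O^*]$. Let $\pi(Z)$ be the total prize of the clusters in $Z$. The costs $c(Z)$ add up to at most OPT, so some $Z$ with $\pi(Z)>0$ satisfies $c(Z)/\pi(Z)\le\mathrm{OPT}/\Phi$.

Suppose that a cluster $B\subseteq Z$ has $\pi_B\ge\pi(Z)/2$. The paths of $O^*$ that serve the demands of $B$ lie in $Z$. By Lemma 3.1, $Z$ bridges all cuts listed for $B$. Candidate (a) for $B$ thus has ratio at most
$$48\,c(Z)/\pi_B\le96\,\mathrm{OPT}/\Phi .$$
If there is no such cluster, then $\sigma(Z)\ge\pi(Z)/2$, and candidate (b) has ratio at most
$$72\,c(Z)/\sigma(Z)\le144\,\mathrm{OPT}/\Phi .$$

By (1), all purchases together cost $O(k+\log m)\,\mathrm{OPT}$. Each of them adds a node to $X$. In computing and comparing candidates, we may round the prizes down to integers. This changes every prize and every surplus by a factor of at most 2, and so affects only the constants. The algorithm therefore runs in polynomial time. $\square$

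**Corollary 5.5.** *Consider bulk-robust network design in an undirected graph with $n$ nodes and edges in total, nonnegative costs on nodes and edges, and $m$ explicitly given demands $(s_i,t_i,F_i)$ with $|F_i|\le f$.*

1. *If only edges fail, the problem can be approximated in polynomial time within $O(f+\log m)$, and hence within $O(f\log n)$.*
2. *If nodes and edges fail, it can be approximated in polynomial time within $O((f^4+f^2\log n)\log n)$.*

*Proof.* Buy the terminals, and subdivide each edge by a node that carries its cost. After removing repeated demands, $m\le n^{f+2}$. In Part 1 we have $k\le2f$, and Theorem 5.4 applies. Part 2 follows from Theorem 5.1. $\square$

For bounded connectivity requirements and a bounded number of failures, flexible network design (see [4]) and relative survivable network design [6] can be written as bulk-robust problems by listing the relevant sets of failing edges. Part 1 therefore gives $O(\log n)$-approximations for both, in place of the ratio $O(\log^7n)$ from [4].
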